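\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\epsilon}

\title{The Price of the Maratos Effect: Tight Iteration Complexity of Composite-Step Methods for Nonlinear Equality Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, the worst-case iteration complexity of composite-step sequential quadratic programming without second-order corrections is determined. We allow trust-region, cubic and homogeneous-model steps with exact Hessians and an arbitrary rule for the regularization parameter. The exponent is decided by the acceptance test. With the usual ratio test on an exact penalty function, an $\eps$-stationary point costs $\Theta(\eps^{-2})$ iterations. If the only requirement is that the objective and the infeasibility never increase together, as for monotone penalty functions and filters, the best possible complexity is $\Theta(\eps^{-7/4})$. If they may increase together by $\delta\in[0,\eps]$, it is $\Theta(\min\{\eps^{-7/4},\eps^{-7/6}\delta^{-1/3}\})$. The unconstrained rate $\eps^{-3/2}$ is therefore attained exactly when increases of order $\eps$ are tolerated. The lower bounds hold on uniformly regular problems in three variables, and explicit algorithms attain them. In particular, the boundedness hypothesis in a recent $O(\eps^{-3/2})$ bound of Pei, Wang, Fu and Li cannot be dropped.
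\end{abstract}

\section{Introduction}\label{sec1}

For an unconstrained function with a Lipschitz Hessian, cubic regularization finds an $\eps$-stationary point in $O(\eps^{-3/2})$ iterations \cite{NP}, and this rate is optimal \cite{CDHS}. The homogeneous second-order descent framework \cite{HSODF} attains it with eigenvalue subproblems. For equality constraints, it is natural to insert one of these subproblems into a composite-step sequential quadratic programming (SQP) method \cite{Vardi,BSS}.

Pei, Wang, Fu and Li \cite{PWFL} do this in their algorithm ASODA, which accepts steps by a ratio test on the penalty function $f+\mu\|c\|$. Their $O(\eps^{-3/2})$ bound is stated under the hypothesis that the regularization parameters are bounded independently of $\eps$. They identify the linearization error of the constraints as the obstacle to removing it. This error causes the Maratos effect \cite{Maratos}: a good SQP step may increase both $f$ and $\|c\|$. Dimou and O'Neill \cite{DO} obtain $O(\eps^{-3/2})$ without such a hypothesis by adding second-order corrections, which move the trial point off the linearized constraints. This leaves open what uncorrected steps can achieve, and hence how much the Maratos effect costs globally.

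We answer this question with matching bounds. For the steps of Definition~\ref{def:step}, the best worst-case number of iterations over all rules for the regularization parameter is as follows.
\begin{center}
\begin{tabular}{llcc}
\toprule
Requirement on accepted steps & Iterations & Upper & Lower\\
\midrule
ratio test on $f+\mu\|c\|$ & $\Theta(\eps^{-2})$ & Prop.~\ref{prop:ratio} & Thm.~\ref{thm:ratio}\\
$f$ or $\|c\|$ does not increase & $\Theta(\eps^{-7/4})$ & Thm.~\ref{thm:upper} & Thm.~\ref{thm:lower}\\
$f$ or $\|c\|$ increases by at most $\delta\le\eps$ & $\Theta(N(\eps,\delta))$ & Thm.~\ref{thm:upper} & Thm.~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{center}
Here
\begin{equation}\label{eq:N}
N(\eps,\delta):=\min\{\eps^{-7/4},\ \eps^{-7/6}\delta^{-1/3}\},\qquad N(\eps,0):=\eps^{-7/4}.
\end{equation}
Thus the ratio test removes the whole worst-case benefit of second derivatives, and the best monotone test recovers half of the gap in the exponent. At $\delta=\eps$ we obtain $O(\eps^{-3/2})$, also for second-order points, with one subproblem and one evaluation per iteration (Theorem~\ref{thm:second}).

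The intuition is mechanical. A tangential step of length $t$ lowers the Lagrangian by about $\eps t$ and leaves an infeasibility of order $t^2$, which the next normal step recovers. Infeasibility therefore behaves like kinetic energy. Under a monotone test the step length can grow by about $\eps$ per iteration, so covering the distance $\sqrt\eps$ from rest takes $\eps^{-1/4}$ iterations. The ratio test adds friction and keeps $t$ of order $\eps$. Our main lower bound uses a problem that drains the stored energy once in every distance of order $\sqrt\eps$.

The local theory of the Maratos effect is classical, and so are its nonmonotone remedies \cite{CPLP,PT,SLF}. Byrd, Schnabel and Shultz \cite{BSS} observed that it can also block negative curvature steps. Known complexity bounds for nonmonotone line searches match their monotone counterparts \cite{CST}; to our knowledge, no polynomial separation between monotone and nonmonotone SQP has been proved before. Our lower bounds concern classes of Newton-type steps, in the spirit of Cartis, Gould and Toint \cite{CGT}. They differ in kind from the $\Omega(\eps^{-2})$ bounds of \cite{HMT}, which count projections or first-order oracle calls. The upper bound $O(\eps^{-2})$ for SQP is known \cite{COR}, and we reprove it only to place it in our class of steps. Our analysis also uses Fletcher's Lagrangian with least-squares multipliers (see \cite{GEB}) and a fixed radius of order $\sqrt\eps$ (see \cite{LY}). The energy viewpoint is reminiscent of the analysis of momentum methods in \cite{JNJ}.

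Section~\ref{sec2} defines the steps, the tests and the algorithm. Section~\ref{sec3} proves the upper bounds and Section~\ref{sec4} the lower bounds. Section~\ref{sec5} concludes.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces. The pseudoinverse of $A$ is $A^+$. A subscript $k$ on a function of $x$ means evaluation at $x_k$.

\section{Construction of the algorithm}\label{sec2}

We study the problem
\begin{equation}\label{NLP}
\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\qquad\text{subject to}\quad c(x)=0,
\end{equation}
where $c:\mathbb R^n\to\mathbb R^m$ and $1\le m<n$. Let $g=\nabla f$, let $A$ be the Jacobian of $c$, and let the columns of $Q$ be an orthonormal basis of the null space of $A$. With $\mathcal L(x,y)=f(x)-y^Tc(x)$, put
\[
y(x):=(A(x)^+)^Tg(x),\qquad H(x):=\nabla^2_{xx}\mathcal L(x,y(x)),\qquad H^Q:=Q^THQ .
\]
A point is \emph{$\eps$-stationary} if $\|c\|\le\eps$ and $\|Q^Tg\|=\min_y\|g-A^Ty\|\le\eps$. It is \emph{second-order $\eps$-stationary} if also $\lambda_{\min}(H^Q)\ge-\sqrt\eps$.

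\begin{definition}\label{def:step}
Fix $\bar\alpha\in(0,1]$. A \emph{regularized composite step} at $x_k$ is a vector $d_k=n_k+Q_kp_k$ with the following properties. The normal step satisfies
\begin{equation}\label{eq:normal}
n_k=-\alpha_kA_k^+c_k,\qquad \alpha_k\in[0,1],\qquad \alpha_k\|c_k\|\ge\bar\alpha\min\{\|c_k\|,\|p_k\|\}.
\end{equation}
With $g_k^Q:=Q_k^T(g_k+H_kn_k)$, either $p_k=0$ or there is $\theta_k\ge0$ such that
\begin{equation}\label{eq:tangent}
(H_k^Q+\theta_kI)p_k=-g_k^Q,\qquad H_k^Q+\theta_kI\succeq0 .
\end{equation}
If $\theta_k=0$, then $p_k$ is the solution of least norm.
\end{definition}

\begin{remark}\label{rem:class}
System \eqref{eq:tangent} holds for the global minimizers of
\[
q_k(p):=(g_k^Q)^Tp+\tfrac12p^TH_k^Qp
\]
in a trust region or with cubic regularization. It is also equivalent to $[p_k;1]$ being a leftmost eigenvector, with eigenvalue $-\theta_k$, of the homogeneous model
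$\left[\begin{smallmatrix}H_k^Q&g_k^Q\\(g_k^Q)^T&\xi\end{smallmatrix}\right]$
for some $\xi$. Condition \eqref{eq:normal} holds for full normal steps. It also holds for the usual damping rule $\alpha_k\ge\min\{1,\beta t/\|A_k^+c_k\|\}$ with fixed $\beta>0$, whenever $\|p_k\|=O(t)$ and $\|A_k^+\|=O(1)$. Here $t$ is the trust-region radius or the inverse square root of the cubic weight.
\end{remark}

We consider two requirements on an accepted step. Write
\[
w(x,\mu):=f(x)+\mu\|c(x)\|,\qquad v_k:=\|c_k\|-\|c_k+A_kd_k\| .
\]
Standard methods raise $\mu_k$ until the predicted decrease of $w$ is at least a fixed fraction of $\mu_kv_k$. They then accept $d_k$ if the actual decrease is at least a fixed fraction of the predicted one. Hence, for some $\eta\in(0,1)$, accepted steps satisfy
\begin{equation}\label{eq:R}
w(x_k+d_k,\mu_k)\le w(x_k,\mu_k)-\eta\mu_kv_k .
\end{equation}
We call \eqref{eq:R} the \emph{ratio test}. The second requirement is much weaker. For $\delta\ge0$, it reads
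\begin{equation}\label{eq:M}
\min\{f(x_k+d_k)-f_k,\ \|c(x_k+d_k)\|-\|c_k\|\}\le\delta .
\end{equation}
With $\delta=0$, it holds whenever the step does not increase $f+\pi_k(\|c\|)$ for some nondecreasing $\pi_k$, which may change arbitrarily with $k$. It also holds for any filter that compares the trial point with the current iterate.

Our algorithm uses $\alpha_k=1$ and a path of trust-region solutions. Recall that, for $t>0$, a vector $p$ with $\|p\|\le t$ minimizes $q_k$ on that ball if and only if \eqref{eq:tangent} holds with some $\theta\ge0$ such that $\theta(t-\|p\|)=0$ \cite{MS}. Let $\theta_*=\max\{0,-\lambda_{\min}(H_k^Q)\}$. Let $\bar p$ be the limit of $-(H_k^Q+\theta I)^{-1}g_k^Q$ as $\theta\downarrow\theta_*$, with $\|\bar p\|=\infty$ if there is no finite limit. For $0\le t<\|\bar p\|$, let $p_k(t)$ be the unique minimizer. For $t\ge\|\bar p\|$, set
\[
p_k(t)=\bar p\quad\text{if }\theta_*=0,\qquad
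p_k(t)=\bar p+(t^2-\|\bar p\|^2)^{1/2}e\quad\text{if }\theta_*>0,
\]
where $e$ is a fixed unit leftmost eigenvector of $H_k^Q$. In an orthonormal eigenbasis containing $e$, each coordinate of $p_k(t)$ keeps its sign and is nondecreasing in modulus. Therefore
\begin{equation}\label{eq:path}
\|p_k(t')-p_k(t)\|^2\le\|p_k(t')\|^2-\|p_k(t)\|^2\le t'^2-t^2\qquad(0\le t\le t').
\end{equation}
Put $d_k(t)=-A_k^+c_k+Q_kp_k(t)$. We call $t$ \emph{acceptable} if
\[
w(x_k+d_k(t),\mu)\le w(x_k,\mu)+\delta .
\]

\begin{algorithm}[ht]
\caption{Composite-step algorithm with allowed increase $\delta$}\label{alg}
\begin{algorithmic}[1]
\Require $x_0$, $\eps\in(0,1]$, $\delta\in[0,\eps]$, $\mu>0$, $M\ge1$; set $r=\sqrt\eps/M$ and $k=0$
\While{$x_k$ is not $\eps$-stationary}
\If{$r$ is acceptable}
\State $t_k\gets r$ \Comment{full step}
\Else
\State $t^-\gets0$, $t^+\gets r$
\While{$t^+-t^->\eps^4/M$}
\State replace $t^-$ by the midpoint if it is acceptable; otherwise replace $t^+$ by it
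\EndWhile
\State $t_k\gets t^-$ \Comment{short step}
\EndIf
\State $x_{k+1}\gets x_k+d_k(t_k)$, $k\gets k+1$
\EndWhile
\end{algorithmic}
\end{algorithm}

A short step deliberately makes almost no progress in the merit function. It converts the decrease of the Lagrangian into infeasibility, which permits a longer step next time.

\section{Global iteration complexity analysis}\label{sec3}

For $L\ge1$, let $\mathcal N=\{x:\|c(x)\|\le1/L\}$. We denote by $\mathcal P(L)$ the class of triples $(f,c,x_0)$, in any dimension, that satisfy the following assumptions.
\begin{description}
\item[(G1)] The functions $f$ and $c$ are $C^2$. On every closed ball of radius $1/L$ centered in $\mathcal N$, their first and second derivatives have norm at most $L$, and their second derivatives are $L$-Lipschitz.
\item[(G2)] On these balls, $A$ has full row rank and $\|A^+\|\le L$.
\item[(G3)] We have $c(x_0)=0$, and $f\ge f(x_0)-L$ on $\mathcal N$.
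\end{description}
Throughout this section the problem belongs to $\mathcal P(L)$, $\alpha_k=1$, $\eps\le1$, and $\mu\ge L^2+1$ is fixed. We abbreviate $w(x)=w(x,\mu)$.

\subsection{Preliminary results}

On each of the balls above, $\|y\|\le L^2$ and $\|H\|\le2L^3$. Moreover $y$, $H$ and the projector $QQ^T$ are Lipschitz there, with constants depending only on $L$. We split the merit function as $w=\ell+E$, where
\begin{equation}\label{eq:E}
\ell:=f-y^Tc,\qquad E:=y^Tc+\mu\|c\|,\qquad\text{so that}\quad \|c\|\le E\le2\mu\|c\| .
\end{equation}
For $x_k\in\mathcal N$ we have
\begin{equation}\label{eq:basic}
\|n_k\|\le L\|c_k\|,\qquad\|g_k^Q-Q_k^Tg_k\|\le2L^4\|c_k\|,\qquad \ell_k\ge\ell_0-2L .
\end{equation}

The first lemma describes a single step.

\begin{lemma}\label{lem:one}
There is $C_1\ge1$, depending only on $L$, with the following property. Let $x_k\in\mathcal N$, let $d=n_k+Q_kp$ satisfy $\|d\|\le1/L$, and put $x^+=x_k+d$. Then
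\begin{align}
\|c(x^+)\|&\le C_1(\|c_k\|^2+\|p\|^2),\label{eq:c}\\
\ell(x^+)-\ell_k&\le q_k(p)+C_1(\|c_k\|^2+\|p\|^3).\label{eq:l}
\end{align}
If $p$ satisfies \eqref{eq:tangent} with $\theta\ge0$, then $q_k(p)\le-\frac12\theta\|p\|^2$ and
\begin{align}
\|Q(x^+)^Tg(x^+)\|&\le\theta\|p\|+C_1(\|c_k\|^2+\|p\|^2),\label{eq:g}\\
\lambda_{\min}(H^Q(x^+))&\ge-\theta-C_1(\|c_k\|+\|p\|).\label{eq:H}
\end{align}
\end{lemma}

\begin{proof}
The implied constants depend only on $L$. Since $c_k+A_kd=0$, we have $c(x^+)=O(\|d\|^2)$, which gives \eqref{eq:c}. Next, $\nabla_x\mathcal L(x_k,y_k)=Q_kQ_k^Tg_k$ and $Q_k^Tn_k=0$. Taylor's theorem therefore gives
\[
\mathcal L(x^+,y_k)=\ell_k+q_k(p)+\tfrac12n_k^TH_kn_k+O(\|d\|^3).
\]
Also $\ell(x^+)-\mathcal L(x^+,y_k)=(y_k-y(x^+))^Tc(x^+)=O(\|d\|^3)$. This proves \eqref{eq:l}.

Under \eqref{eq:tangent}, $q_k(p)=-\frac12p^T(H_k^Q+\theta I)p-\frac12\theta\|p\|^2\le-\frac12\theta\|p\|^2$. Let $y'=(A_k^+)^T(g_k+H_kd)$, so that $y'=y_k+O(\|d\|)$. Then
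\[
g(x^+)-A(x^+)^Ty'=g_k+H_kd-A_k^Ty'+O(\|d\|^2)=-\theta Q_kp+O(\|d\|^2),
\]
which gives \eqref{eq:g}. Finally, $\min\{0,\lambda_{\min}(H^Q)\}=\lambda_{\min}(QQ^THQQ^T)$ is Lipschitz and is at least $-\theta$ at $x_k$. This gives \eqref{eq:H}.
\end{proof}

\subsection{Feasibility}

Bounded tangential steps keep the iterates nearly feasible, whatever test is used.

\begin{lemma}\label{lem:feas}
Let $C_2=(1+2\mu)C_1$, and let $r>0$ satisfy $2C_2r\le1$ and $L(L+1)r\le1$. Suppose that $\|c_k\|\le2C_1r^2$ and $\|p\|\le r$. Then $\|c_k\|\le r$, Lemma~\ref{lem:one} applies, $\|c(x^+)\|\le2C_1r^2$, and
\begin{equation}\label{eq:w}
w(x^+)-w_k\le q_k(p)+C_2\|p\|^2-E_k+\tfrac12\|c_k\|\le q_k(p)+C_2\|p\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $2C_1r\le1$, we have $\|c_k\|\le r\le1/L$ and $\|d\|\le(L+1)r\le1/L$. Thus \eqref{eq:c} gives the bound on $c(x^+)$. By \eqref{eq:E}, \eqref{eq:c} and \eqref{eq:l},
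\[
w(x^+)-w_k\le q_k(p)+C_2(\|c_k\|^2+\|p\|^2)-E_k .
\]
Now use $C_2\|c_k\|\le\frac12$ and $E_k\ge\|c_k\|$.
\end{proof}

Since $c(x_0)=0$, the iterates of Algorithm~\ref{alg} satisfy, for large $M$,
\begin{equation}\label{eq:inv}
\|c_k\|\le2C_1\eps/M^2\le\min\{\eps,r\}.
\end{equation}
By \eqref{eq:w}, $t=0$ is acceptable, so every $t_k$ is acceptable. Hence the algorithm takes regularized composite steps that satisfy \eqref{eq:M}.

\subsection{Global iteration complexity}

\begin{theorem}\label{thm:upper}
If $M$ is sufficiently large in terms of $L$ and $\mu$, then Algorithm~\ref{alg} stops after $O(N(\eps,\delta))$ iterations. The constant depends only on $L$, $\mu$ and $M$. Each iteration evaluates the derivatives once and tests $O(\log(2/\eps))$ trial points. For $\delta=0$, the merit function never increases and the bound is $O(\eps^{-7/4})$.
\end{theorem}

\begin{proof}
The number of trial points follows from the bisection tolerance. Suppose that none of $x_0,\dots,x_T$ is $\eps$-stationary, and consider the steps $k<T$. By \eqref{eq:inv}, we have $\|Q^Tg\|>\eps$ at all these points.

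\emph{Step 1: short steps are not too short.} For large $M$, \eqref{eq:basic} and \eqref{eq:inv} give $\|g_k^Q\|\ge\eps/2$. Comparison with a step of length $t$ along $-g_k^Q$ yields $q_k(p_k(t))\le-\eps t/2+L^3t^2$. By \eqref{eq:w}, every $t\le\min\{r,\kappa_0\eps\}$ is acceptable, where $\kappa_0=1/(2L^3+2C_2)$. In a short step $t^+$ is not acceptable, so for large $M$
\begin{equation}\label{eq:tmin}
t_k\ge\kappa_0\eps-\eps^4/M\ge\kappa_0\eps/2 .
\end{equation}
In view of \eqref{eq:inv}, we may assume that $\|c_k\|\le t_k$ for both kinds of step.

\emph{Step 2: the total length is bounded.} Applying \eqref{eq:g} at $x_{k+1}$ gives $\theta_k\|p_k\|\ge\eps-2C_1r^2\ge\eps/2$. Thus $\theta_k>0$, $\|p_k\|=t_k$ and $q_k(p_k)\le-\eps t_k/4$. Also $\|c_k\|^2+t_k^3\le(2C_1+1)r^2t_k$. For large $M$, \eqref{eq:l} and \eqref{eq:basic} now give
\begin{equation}\label{eq:length}
\ell_k-\ell_{k+1}\ge\frac{\eps t_k}{8},\qquad\sum_{k<T}t_k\le\frac{16L}{\eps}.
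\end{equation}
In particular, there are at most $16LM\eps^{-3/2}$ full steps.

\emph{Step 3: short steps increase $E$.} In a short step, \eqref{eq:path} gives $\|d_k(t^+)-d_k(t_k)\|\le\sqrt2\,\eps^2/M$. The function $w$ is $(1+\mu)L$-Lipschitz on the ball around $x_k$, and $t^+$ is not acceptable. Using \eqref{eq:tmin}, we obtain $w_{k+1}\ge w_k+\delta-\eps t_k/16$ for large $M$. Together with \eqref{eq:length}, \eqref{eq:E} and \eqref{eq:c}, this yields
\begin{equation}\label{eq:pump}
E_k+\delta+\frac{\eps t_k}{16}\le E_{k+1}\le C_3t_k^2,\qquad C_3:=4\mu C_1 .
\end{equation}

\emph{Step 4: consecutive short steps accelerate.} Consider a maximal run of $J$ short steps. Relabel their radii $t_1,\dots,t_J$, and put $S_j=t_1+\dots+t_j$. Since $E\ge0$, summing \eqref{eq:pump} gives
\[
C_3t_j^2\ge j\delta+\eps S_j/16 .
\]
The second term implies $\sqrt{S_j}-\sqrt{S_{j-1}}\ge t_j/(2\sqrt{S_j})\ge\frac18\sqrt{\eps/C_3}$. The first implies $S_J\ge\frac23J^{3/2}\sqrt{\delta/C_3}$. Hence
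\[
J=O\Bigl(\min\bigl\{(S_J/\eps)^{1/2},(S_J^2/\delta)^{1/3}\bigr\}\Bigr)=O\bigl(\Gamma\,(1+S_J/\sqrt\eps)\bigr),
\]
where $\Gamma:=\min\{\eps^{-1/4},(\eps/\delta)^{1/3}\}\ge1$. The number of runs exceeds the number of full steps by at most one. Summing over the runs and using \eqref{eq:length} gives $T=O(\Gamma\eps^{-3/2})=O(N(\eps,\delta))$.
\end{proof}

At $\delta=\eps$ the search is never invoked, and the same steps find second-order points.

\begin{theorem}\label{thm:second}
For $M$ sufficiently large in terms of $L$ and $\mu$, the iteration $x_{k+1}=x_k+d_k(\sqrt\eps/M)$ satisfies $w_{k+1}\le w_k+\eps$. It reaches a second-order $\eps$-stationary point in $O(\eps^{-3/2})$ iterations.
\end{theorem}

\begin{proof}
Let $r=\sqrt\eps/M$. Lemma~\ref{lem:feas} gives \eqref{eq:inv} and $w_{k+1}-w_k\le C_2r^2\le\eps$. If $\theta_k\le\sqrt\eps/2$, then \eqref{eq:g} and \eqref{eq:H} show that $x_{k+1}$ is second-order $\eps$-stationary. Otherwise $\|p_k\|=r$, and \eqref{eq:l} gives
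\[
\ell_k-\ell_{k+1}\ge\tfrac14Mr^3-C_1(4C_1^2r^4+r^3)\ge\tfrac18Mr^3 .
\]
By \eqref{eq:basic}, this can happen at most $16LM^2\eps^{-3/2}$ times before the first case occurs.
\end{proof}

For completeness, we record the upper bound under the ratio test.

\begin{proposition}\label{prop:ratio}
Let $(1-\eta)\mu\ge L^2+1$, and let $\theta_k\equiv\theta$ be sufficiently large in terms of $L$ and $\mu$. Then every step satisfies \eqref{eq:R} with $\mu_k=\mu$, and an $\eps$-stationary point is reached in $O(\eps^{-2})$ iterations.
\end{proposition}

\begin{proof}
For $\theta\ge4L^3$ and $x_k\in\mathcal N$, we have $\|p_k\|\le2\|g_k^Q\|/\theta\le r:=6L^3/\theta$. For large $\theta$, Lemma~\ref{lem:feas} therefore applies at every iteration. Since $E_k\ge(\eta\mu+1)\|c_k\|$ and $v_k=\|c_k\|$, it gives
\[
w_k-w_{k+1}\ge\eta\mu v_k+\tfrac12\|c_k\|+\tfrac14\theta\|p_k\|^2 .
\]
Moreover $\|Q_k^Tg_k\|\le2\theta\|p_k\|+2L^4\|c_k\|$. The decrease is thus $\Omega(\eps^2)$ unless $x_k$ is $\eps$-stationary, and (G3) completes the proof.
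\end{proof}

\section{Lower complexity bounds}\label{sec4}

We use cylindrical coordinates $(\rho,\phi,\zeta)$ in $\mathbb R^3$, with orthonormal frame $(e_\rho,e_\phi,e_\zeta)$. Fix a $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'>0$ on $(0,1)$. Below, $L_0$ is a sufficiently large absolute constant. Rejected iterations are treated as zero steps.

\subsection{The ratio test}

The first bound places no restriction on the tangential step or on the Hessian approximation.

\begin{theorem}\label{thm:ratio}
Let $\kappa\ge1$, $\eta\in(0,1)$, $\underline\mu>0$ and $D=\min\{1,\underline\mu/4\}$. For every $0<\eps\le\eta D/(8\kappa)$ there is a problem in $\mathcal P(L_0)$, with $n=3$ and $m=2$, that has the following property. Let $\underline\mu\le\mu_0\le\mu_1\le\cdots$, and let $x_{k+1}=x_k+d_k$, where the steps satisfy \eqref{eq:R} and $\|A_kd_k\|\le\kappa v_k$. If $x_T$ is $\eps$-stationary, then
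\[
T\ge\frac{\eta D^2}{1000\,\kappa}\,\eps^{-2}.
\]
\end{theorem}

\begin{proof}
Take $x_0=(1,0,0)$ and
\[
f=-D\sin(4\eps\zeta/D),\qquad c=\bigl(\chi(4\rho-1)\rho-1,\ \ \chi(4\rho-1)\sin(\zeta-\phi)\bigr).
\]
These functions are smooth, and their derivatives of orders one to three are bounded by an absolute constant. Where $\|c\|\le1/4$, we have $\rho\in[3/4,5/4]$ and $|\cos(\zeta-\phi)|\ge1/2$. There the rows of $A$ are the orthogonal vectors $e_\rho$ and $\cos(\zeta-\phi)(e_\zeta-e_\phi/\rho)$. Thus the problem lies in $\mathcal P(L_0)$.

As in \cite{PWFL}, consider the scaled merit values $W_k=(f_k+D)/\mu_k+\|c_k\|$. Since $f+D\ge0$ and $\mu_k$ is nondecreasing, \eqref{eq:R} gives $W_{k+1}\le W_k-\eta v_k$. Also $v_k\ge0$ and $W_0\le1/4$. Hence $\|c_k\|\le1/4$ for all $k$, and $\sum_kv_k\le1/(4\eta)$.

Let $(d_k^\rho,d_k^\phi,d_k^\zeta)$ be the components of $d_k$ in the frame at $x_k$. The condition $\|A_kd_k\|\le\kappa v_k$ implies
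\[
|d_k^\rho|\le\kappa v_k,\qquad |d_k^\zeta|\le\tfrac43|d_k^\phi|+2\kappa v_k .
\]
Furthermore,
\[
\rho_{k+1}^2=(\rho_k+d_k^\rho)^2+(d_k^\phi)^2\ge\rho_k^2-\tfrac52\kappa v_k+(d_k^\phi)^2 .
\]
Summation gives $\sum_k(d_k^\phi)^2\le\frac9{16}+\frac{5\kappa}{8\eta}\le2\kappa/\eta$. By the Cauchy--Schwarz inequality,
\[
|\zeta_T|\le\frac43\sqrt{\frac{2\kappa T}{\eta}}+\frac{\kappa}{2\eta}\le\frac43\sqrt{\frac{2\kappa T}{\eta}}+\frac{D}{16\eps}.
\]
The null space of $A$ is spanned by $\rho e_\phi+e_\zeta$, so $\|Q^Tg\|=4\eps|\cos(4\eps\zeta/D)|/\sqrt{1+\rho^2}$. This exceeds $\eps$ when $|\zeta|\le D/(8\eps)$. Hence $|\zeta_T|>D/(8\eps)$, and the bound follows.
\end{proof}

Any step with $A_kd_k=-\alpha_kc_k$ and $\alpha_k\in[0,1]$ satisfies $\|A_kd_k\|=v_k$. The theorem therefore covers all regularized composite steps, with $\kappa=1$.

\begin{corollary}\label{cor:asoda}
With any fixed parameters and any uniformly bounded Hessian approximations, including the exact $H(x_k)$, the algorithm ASODA of \cite{PWFL} needs $\Omega(\eps^{-2})$ iterations in the worst case over $\mathcal P(L_0)$.
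\end{corollary}

\begin{proof}
Its steps, including those of the hard case, satisfy $A_kd_k=-\alpha_kc_k$ with $\alpha_k\in(0,1]$. Its penalty parameters are nondecreasing. Its accepted steps satisfy \eqref{eq:R} with $\eta=\eta_1\nu$, in the notation of \cite{PWFL}. Its stopping test requires $\|c_k\|=O(\eps)$ and $\|Q_k^T(g_k+H_kn_k)\|=O(\eps)$. For small $\eps$, these conditions imply $C\eps$-stationarity with $C$ independent of $\eps$. Apply Theorem~\ref{thm:ratio} with tolerance $C\eps$.
\end{proof}

\subsection{A planar model}

We turn to requirement \eqref{eq:M}. The feasible set will be a cylinder. A step around the cylinder creates infeasibility, whereas a step along its axis does not. We first construct a function $G(u,z)$ on which regularized Newton steps must alternate between these two directions. The variable $u$ will be a scaled angle and $z$ a scaled height.

Define
\[
V(u,z)=\cosh z-\gamma\Bigl[u\,\chi(z+3)+\chi(-5-z)\int_0^u\chi(4-v)\,dv\Bigr],
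\]
so that
\begin{equation}\label{eq:Vu}
V_u=-\gamma\bigl[\chi(z+3)+\chi(-5-z)\chi(4-u)\bigr]\le0 .
\end{equation}
Choose $\gamma\in(0,1]$ so that, for $u\in[-1,6]$, the first three $z$-derivatives of $V-\cosh z$ have modulus at most $1/20$. Put
\[
\mathcal W=[0,11]\times[-5,6],\qquad Y(u,z)=V(u-6,z-9)-V(u,z),
\]
and fix $B>\max_{\mathcal W}(|Y|+4|Y_z|)$. For $0\le u\le6$, set
\begin{equation}\label{eq:G}
G(u,z)=(1-\chi(u-5))\,V(u,z)+\chi(u-5)\,\bigl(V(u-6,z-9)-B\bigr).
\end{equation}
Extend $G$ by $G(u+6,z+9)=G(u,z)-B$. All derivatives of $\chi$ vanish at $1$, so $G$ is smooth on $\mathbb R^2$. Formula \eqref{eq:G} remains valid for $0\le u\le11$.

\begin{lemma}\label{lem:G}
The function $G$ has the following properties.
\begin{enumerate}
\item[(a)] For $0\le u\le11$ and all $z$, $G_{zz}\ge\frac9{10}$ and $\max\{|G_z|,|G_{zzz}|\}\le\frac98G_{zz}$. If also $z\le-1$, then $G_z\le-1$.
\item[(b)] On $\mathcal W$ we have $G_u\le0$, and $g_*:=\min_{\mathcal W}\|\nabla G\|>0$.
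\item[(c)] On $\mathcal Z:=([0,5]\times[-5,-3])\cup([10,11]\times[-5,6])$ we have $G_u=G_{uu}=G_{uz}=0$.
\item[(d)] On $[0,9]\times[1,3]$ we have $-G_u\ge\gamma+4|G_{uz}|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\in[-1,6]$ we have $V_{zz}\ge\frac{19}{20}\cosh z$ and $|V_z|,|V_{zzz}|\le\frac{21}{20}\cosh z$. Also $V_z\le-\sinh1+\frac1{20}<-1$ for $z\le-1$. The inequalities in (a) thus hold for both functions in \eqref{eq:G} wherever their weights are nonzero, and they pass to the convex combination.

With $\chi$ and $\chi'$ evaluated at $u-5$,
\[
G_u=(1-\chi)V_u(u,z)+\chi V_u(u-6,z-9)-\chi'\,(B-Y).
\]
On $\mathcal W$ this is nonpositive, and it is negative for $5<u<6$. For $u\le5$, either $z\le-1$ and $G_z<0$, or $z>-1$ and $G_u=-\gamma$. For $u\ge6$ we have $z-9\le-3$, so $G_z<0$. This proves (b).

By \eqref{eq:Vu}, $G_u$ vanishes on both rectangles of $\mathcal Z$, which gives (c). On the rectangle in (d), both values of $V_u$ equal $-\gamma$. There $G_u=-\gamma-\chi'\,(B-Y)$ and $G_{uz}=\chi'Y_z$, so (d) follows from the choice of $B$.
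\end{proof}

Define $\omega\in(0,1]$ by $\omega^2=\gamma/(96(1+\max_{\mathcal W}|G_z|))$. For $\tau\in(0,\frac12]$, a \emph{$\tau$-step} from $(u,z)\in\mathcal W$ is a move to
\[
(u^+,z^+)=(u+\iota a,\ z+b),\qquad |a|\le\tau,\quad\iota\in[1-\tau,1],
\]
with two further properties. First, $a=0$ if $(u,z)\in\mathcal Z$. Second, either $a=b=0$, or
\begin{align}
(\beta^2G_{uu}+\omega^2\sigma)\,a+\beta G_{uz}\,b&=-\lambda G_u,\label{eq:s1}\\
\beta G_{uz}\,a+(G_{zz}+\sigma)\,b&=-G_z\label{eq:s2}
\end{align}
for some $\beta,\lambda\in[1-\tau,1]$ and $\sigma\ge0$ with $\beta^2G_{uu}+\omega^2\sigma\ge0$. The derivatives are evaluated at $(u,z)$. We call $e=|a|+|b|$ the length of the step.

\begin{lemma}\label{lem:tau}
There are absolute constants $\kappa_1,C_0>0$ such that, for all sufficiently small $\tau$, every $\tau$-step satisfies:
\begin{enumerate}
\item[(i)] $|b|\le6/5$, and $b\ge0$ if $z\le-1$;
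\item[(ii)] $G(u,z)-G(u^+,z^+)\ge\kappa_1e$;
\item[(iii)] $a\ge-C_0\sqrt\tau\,e$;
\item[(iv)] $|b|\le(u^+-u)/12$ if $(u,z)\in[0,9]\times[1,3]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $e>0$. All implied constants are absolute. Equation \eqref{eq:s2} gives
\begin{equation}\label{eq:b}
(G_{zz}+\sigma)b=-G_z+O(\tau),
\end{equation}
so (i) follows from Lemma~\ref{lem:G}(a). The two equations also give
\begin{equation}\label{eq:flow}
\sigma(\omega^2a,b)=-\nabla G+O(e+\tau).
\end{equation}
Hence there is an absolute $e_0>0$ such that $\sigma e\ge g_*/2$ whenever $e,\tau\le e_0$.

To prove (ii), suppose first that $e\le e_0$. Take the inner product of \eqref{eq:flow} with $(a,b)$ and apply Taylor's theorem. This gives
\[
G(u,z)-G(u^+,z^+)\ge\tfrac12\sigma\omega^2e^2-O((e+\tau)e)\ge\tfrac18\omega^2g_*e,
\]
after decreasing $e_0$ if necessary. Now fix $e_0$, and suppose that $e>e_0$ and $\tau\le e_0/2$. Then $|b|\ge e_0/2$. Lemma~\ref{lem:G}(a) and (i) imply $G_{zz}(u,z+tb)\le\exp(3t/2)\,G_{zz}(u,z)$ for $t\in[0,1]$. Moreover $\int_0^1(1-t)\exp(3t/2)\,dt<0.9$. Using \eqref{eq:b}, we obtain
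\[
G(u^+,z^+)-G(u,z)\le G_zb+0.9\,G_{zz}b^2+O(\tau)\le-0.09\,b^2+O(\tau)\le-e_0^2/50
\]
for small $\tau$. Since $e\le2$, this proves (ii).

If $e\ge\sqrt\tau$, then (iii) follows from $|a|\le\tau$. If $e<\sqrt\tau\le e_0$, then \eqref{eq:flow} and $G_u\le0$ give $\sigma\omega^2a\ge-O(\sqrt\tau)$. Since $\sigma\ge g_*/(2e)$, (iii) follows again.

For (iv), Lemma~\ref{lem:G}(d), (i) and \eqref{eq:s1} give $(\beta^2G_{uu}+\omega^2\sigma)a\ge\gamma/2$. The coefficient is nonnegative, so $a>0$, and $\omega^2\sigma a\ge\gamma/4$ for small $\tau$. By \eqref{eq:b}, $\sigma|b|\le1+\max_{\mathcal W}|G_z|$. The choice of $\omega$ gives $|b|\le a/24\le(u^+-u)/12$.
\end{proof}

Let $\mathcal E=[1,5]\times[-5,-19/5]$ and $\mathcal E'=\mathcal E+(6,9)=[7,11]\times[4,26/5]$. A \emph{passage} is a finite sequence of points that starts in $\mathcal E$, in which every point except the last lies in $\mathcal W\setminus\mathcal E'$ and is followed by a $\tau$-step. Its \emph{axial phase} consists of the steps taken before $z$ first exceeds $-3$, including the step that crosses this level. The next lemma shows that no choice of $\sigma$ can avoid the axial phases.

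\begin{lemma}\label{lem:pass}
There are absolute constants $\tau,\Lambda>0$ such that every passage has the following properties.
\begin{enumerate}
\item[(a)] Its total length and its total decrease of $G$ are at most $\Lambda$.
\item[(b)] In the axial phase $a=0$ and $b\ge0$. If this phase is completed, its values of $b$ sum to at least $4/5$.
\item[(c)] Its last point lies in $\mathcal W$.
\end{enumerate}
\end{lemma}

\begin{proof}
All points lie within distance $2$ of $\mathcal W$, where $G$ is bounded. Lemma~\ref{lem:tau}(ii) gives (a), with $\Lambda$ independent of $\tau$. Fix $\tau$ so small that Lemma~\ref{lem:tau} holds and $C_0\sqrt\tau\Lambda\le1$. By (iii), the backward moves of $u$ sum to at most $1$. Hence $u\ge0$ throughout, and $u\ge7$ once $u$ has reached $8$.

In the axial phase, induction with (i) shows that each step starts in $[1,5]\times[-5,-3]\subset\mathcal Z$. This proves (b). Once $z>-3$, this inequality persists by (i).

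We claim that $z\le11/5+u/12$ up to and including the first point with $u\ge8$. This holds initially. Suppose it holds at a point with $u<8$. If $z\le1$, then $z^+\le11/5$ by (i). Otherwise $1<z\le3$, and (iv) preserves the inequality. This proves the claim, and all these points lie in $\mathcal W$.

The first point with $u\ge8$, if there is one, has $u\le9$. It therefore belongs to $\mathcal T=[7,11]\times(-3,4)$. A step from $\mathcal T$ has $u^+\le11$, because $a=0$ when $u\ge10$. It also has $u^+\ge7$ and $-3<z^+<26/5$. Thus it ends in $\mathcal T\cup\mathcal E'\subset\mathcal W$, which proves (c).
\end{proof}

\subsection{Monotone and nearly monotone tests}

We can now prove the main lower bound.

\begin{theorem}\label{thm:lower}
For every $\bar\alpha\in(0,1]$ there are $\kappa_2,\eps_0>0$ with the following property. For each $\eps\in(0,\eps_0]$ there is a problem in $\mathcal P(L_0)$, with $n=3$ and $m=1$, such that the following holds for all $\delta\in[0,\eps]$. If an $\eps$-stationary point is reached from $x_0$ by $T$ regularized composite steps that satisfy \eqref{eq:M}, then
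\[
T\ge\kappa_2\,N(\eps,\delta).
\]
\end{theorem}

The problem does not depend on the choice of steps. The bound therefore applies to randomized rules for $\theta_k$, and even to rules that know the whole problem.

\begin{proof}
The letter $C$ denotes absolute constants. We shall choose $C_4\ge1$ in terms of $\bar\alpha$, then $C_5\ge1$, and finally $\eps_0$. Put
\[
h=\sqrt{C_5\eps},\qquad K=C_4\max\{h^3,(\delta h)^{2/3}\}.
\]
Since $\delta\le h^2/C_5$, we have $\delta\le K$ and $K/h^2\le C_4\max\{h,C_5^{-2/3}\}$. For given $C_4$, the choices of $C_5$ and $\eps_0$ can thus make both $h$ and $K/h^2$ as small as needed, uniformly in $\delta$. We also require $C_5>2/g_*$.

\emph{Step 1: the problem.} Fix a smooth $\psi$ that equals $1$ on $[-30,30]$ and vanishes outside $[-31,31]$. The function
\[
G_0(u,z)=\psi(z-3u/2)\,\bigl(G(u,z)+Bz/9\bigr)
\]
is invariant under translation by $(6,9)$ and is supported in a strip parallel to this vector. Hence it is bounded, as is each of its derivatives. Define
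\[
F(\phi,\zeta)=h^3\psi(h^2\zeta)\Bigl[-\frac{B\zeta}{9h}+\sum_{i\in\mathbb Z}G_0\Bigl(\frac{\phi+2\pi i}{\omega h},\frac\zeta h\Bigr)\Bigr].
\]
For small $h$ the summands have disjoint supports. Thus $F$ is smooth and $2\pi$-periodic in $\phi$, with $|F|\le C$. Its derivatives of order $i=1,2,3$ are bounded by $Ch^{3-i}$. Set
\[
c=\chi(4\rho-1)\rho-1,\qquad f=\chi(4\rho-1)F+c,
\]
and let $x_0$ have coordinates $(\rho,\phi,\zeta)=(1,\omega h,-4h)$. For $\rho\ge1/2$ we have $c=\rho-1$, $\|\nabla c\|=1$ and $f=F+c$. The problem therefore lies in $\mathcal P(L_0)$.

Write $\mathcal W_j=\mathcal W+(6j,9j)$ and $\mathcal E_j=\mathcal E+(6j,9j)$. For $0\le j\le h^{-3}$,
\begin{equation}\label{eq:FG}
F(\omega hu,hz)=h^3G(u,z)\quad\text{on a neighborhood of }\mathcal W_j .
\end{equation}
We follow the iterates in the coordinates $u=\phi/(\omega h)$ and $z=\zeta/h$, with the angle lifted to $\mathbb R$. They start at $(1,-4)\in\mathcal E_0$.

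\emph{Step 2: the step equations.} Suppose that $x_k$ has $\rho\ge1$ and $(u_k,z_k)\in\mathcal W_j$, where $j\le h^{-3}$. Then $y_k=1$, so $H_k$ is the Cartesian Hessian of $F$, and $n_k=-\alpha_kc_ke_\rho$. We have $e_\phi^TH_ke_\rho=-F_\phi/\rho^2$ and $e_\zeta^TH_ke_\rho=0$. In the basis $Q_k=[e_\phi,e_\zeta]$,
\[
H_k^Q=\begin{bmatrix}\beta^2F_{\phi\phi}&\beta F_{\phi\zeta}\\ \beta F_{\phi\zeta}&F_{\zeta\zeta}\end{bmatrix},\qquad
g_k^Q=\begin{bmatrix}\lambda F_\phi\\F_\zeta\end{bmatrix},\qquad
\beta=\frac1\rho,\quad\lambda=\frac{\rho+\alpha_kc_k}{\rho^2}\in[\beta,1].
\]
Write $p_k=(s_k,hb_k)$ with $s_k=\omega ha_k$. If $p_k\ne0$, then \eqref{eq:FG} turns \eqref{eq:tangent} into \eqref{eq:s1}--\eqref{eq:s2} with $\sigma=\theta_k/h$, and semidefiniteness gives $\beta^2G_{uu}+\omega^2\sigma\ge0$. On the translate of $\mathcal Z$ we have $a_k=0$. This follows from \eqref{eq:s1} and Lemma~\ref{lem:G}(c) if $\theta_k>0$, and from the least-norm convention if $\theta_k=0$.

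The point $x_k+n_k$ has radius $R=1+(1-\alpha_k)c_k$. Hence
\[
\phi_{k+1}=\phi_k+\arctan(s_k/R),\qquad c_{k+1}=\sqrt{R^2+s_k^2}-1\ge0,
\]
and in particular
\begin{equation}\label{eq:cs}
\tfrac13\min\{s_k^2,|s_k|\}\le c_{k+1}\le(1-\alpha_k)c_k+\tfrac12s_k^2 .
\end{equation}
Since $f=F+c$, requirement \eqref{eq:M} reads
\begin{equation}\label{eq:acc}
c_{k+1}\le c_k+\delta+\max\{0,F_k-F_{k+1}\}.
\end{equation}

\emph{Step 3: the induction.} Stage $0$ begins at $x_0$. Stage $j+1$ begins when stage $j$ first reaches $\mathcal E_{j+1}$. We prove by induction on $k$ that, during every stage $j\le h^{-3}$, the iterates form a translated passage in $\mathcal W_j$ and satisfy $0\le c_k\le K$.

Assume this up to $x_k$, which belongs to stage $j$. By \eqref{eq:s2} and $G_{zz}\ge9/10$, we have $|b_k|\le C(1+|a_k|)$. The global bound on the first derivatives of $F$ then gives $|F_k-F_{k+1}|\le Ch^2(|s_k|+h)$. By \eqref{eq:cs} and \eqref{eq:acc},
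\[
\min\{s_k^2,|s_k|\}\le CK+Ch^2|s_k| .
\]
For small $h$ and $K$ this forces $|s_k|\le1$. Since $h^4\le K$, it follows that
\begin{equation}\label{eq:small}
s_k^2\le CK,\qquad c_{k+1}\le CK,\qquad |a_k|\le C\sqrt K/h\le\tau .
\end{equation}
Put $\iota=\arctan(s_k/R)/s_k$, with $\iota=1$ if $s_k=0$. Since $c_k$ and $s_k$ are small, $\beta,\lambda,\iota\in[1-\tau,1]$. The step is thus a translated $\tau$-step. Lemmas~\ref{lem:pass} and~\ref{lem:tau} give $(u_{k+1},z_{k+1})\in\mathcal W_j$ and $F_{k+1}\le F_k$. Summing over the steps $l\le k$ of this stage, we also get
\begin{equation}\label{eq:budget}
\sum_l|s_l|\le\Lambda h,\qquad\sum_l(F_l-F_{l+1})\le\Lambda h^3 .
\end{equation}

It remains to improve $c_{k+1}\le CK$ to $c_{k+1}\le K$. In the axial phase $s_l=0$. Since $c_l\le h$, condition \eqref{eq:normal} gives
\[
c_{l+1}=(1-\alpha_l)c_l\le(1-\bar\alpha\min\{1,b_l\})\,c_l .
\]
If step $k$ belongs to this phase, we are done. Otherwise the phase has been completed, and by Lemma~\ref{lem:pass}(b) it ended with $c\le\exp(-4\bar\alpha/5)K$.

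Consider a later step $l\le k$ with $c_{l+1}>c_l$. By \eqref{eq:cs} and \eqref{eq:normal}, $s_l^2/2>\bar\alpha\min\{c_l,|s_l|\}$. For small $h$ we have $|s_l|\le\bar\alpha$, so the minimum must be $c_l$. Hence $c_{l+1}\le s_l^2/\bar\alpha$. Convexity, \eqref{eq:acc} and \eqref{eq:small} now yield
\[
c_{l+1}^{3/2}-c_l^{3/2}\le\tfrac32c_{l+1}^{1/2}(\delta+F_l-F_{l+1})\le\tfrac32\bar\alpha^{-1/2}\delta|s_l|+C\sqrt K\,(F_l-F_{l+1}).
\]
The last expression is nonnegative, so it also bounds the left side when $c_{l+1}\le c_l$. Summing with \eqref{eq:budget}, and using $\delta h\le(K/C_4)^{3/2}$ and $h^3\le K/C_4$, we obtain
\[
c_{k+1}^{3/2}\le\exp(-\bar\alpha)K^{3/2}+C\bigl(\bar\alpha^{-1/2}\delta h+\sqrt K\,h^3\bigr)
\le\Bigl(\exp(-\bar\alpha)+\frac{C}{\sqrt{\bar\alpha}\,C_4}\Bigr)K^{3/2}.
\]
We choose $C_4$ so that the last factor in parentheses is at most $1$. This closes the induction.

\emph{Step 4: counting.} During the stages $j\le h^{-3}$,
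\[
\|Q_k^Tg_k\|=h^2\bigl\|\bigl(G_u/(\omega\rho),\,G_z\bigr)\bigr\|\ge h^2g_*/2>\eps ,
\]
so no iterate is $\eps$-stationary. To complete these stages, $u$ must increase by at least $6h^{-3}$. By \eqref{eq:small}, each step increases it by at most $C\sqrt K/h$. Therefore
\[
T\ge\frac{1}{Ch^2\sqrt K}=\frac{\min\{h^{-7/2},\,h^{-7/3}\delta^{-1/3}\}}{C\sqrt{C_4}} .
\]
Substituting $h^2=C_5\eps$ proves the theorem.
\end{proof}

\subsection{A discussion on the scope of the bounds}

For $\delta=0$, Theorem~\ref{thm:upper} cannot be extended to second-order points, by the observation in \cite{BSS}. For example, minimize $\xi_1+\xi_2^2/4$ subject to $(\xi_1^2+\xi_2^2-1)/2=0$. At $(1,0)$ we have $H^Q=-1/2$, yet every nonzero tangential step increases both $f$ and $|c|$.

Theorem~\ref{thm:lower} uses least-squares multipliers, exact solutions of \eqref{eq:tangent} and condition \eqref{eq:normal}. We do not claim it for truncated solves, quasi-Newton models or line searches. These are covered by Theorem~\ref{thm:ratio} when they meet its hypotheses. Neither theorem applies to steps with second-order corrections, or to augmented Lagrangian tests that violate \eqref{eq:R} and \eqref{eq:M}. Finally, the bounds are tight in the number of iterations. The trial points of Algorithm~\ref{alg} may cost an extra logarithmic factor in function values, and its parameters depend on $L$.

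\section{Conclusion}\label{sec5}

For regularized composite steps without correction, the optimal complexity exponent is $2$ under the ratio test and $7/4$ when the objective and the infeasibility may not increase together. It decreases continuously to $3/2$ as the tolerated increase grows from $\eps^{7/4}$ to $\eps$. The Maratos effect thus has a polynomial global cost that no rule for the regularization parameter can remove, and a small amount of nonmonotonicity eliminates it. It remains open whether the $\eps^{-7/4}$ barrier extends to line searches and truncated solves, and whether the logarithmic factor in function values can be avoided.

\end{document}
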